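# A Simpler Analysis of Threshold-Greedy Algorithms for Diversity-Aware K-Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity-aware K-nearest neighbor search (DKNNS) asks for K database objects that are close to a query and far from one another, with a parameter λ weighting the two goals. Anonymous (2026) showed that a threshold-greedy scan (TGS) is a $(4/3+\epsilon)$-approximation in every metric space. Their proof constructs a matching in reverse order, sums over all pairs of an optimal solution, and treats two ranges of λ separately. We give a self-contained proof that needs none of these steps. It consists of one use of the pigeonhole principle and two estimates whose quotient is the result. The ratio obtained is $1+\frac{\lambda(1+\epsilon)}{3(1-\lambda)}\le\frac43+\frac\epsilon3$. This improves the earlier bound for $0<\lambda<1/3$ and, up to ε, is optimal for every λ unless P = NP. The $(2+\epsilon)$ guarantee for multi-threshold graph search (MTGS) follows in a few more lines.

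## 1 Introduction

Nearest neighbor search (NNS) is a basic tool in retrieval and recommendation. Since it ranks objects only by their distance to the query, it may fill its answer with near-copies of a single object. A common remedy is to reward the answer for its minimum pairwise distance as well.

One line of work diversifies a list of candidates after retrieving it (Carbonell & Goldstein, 1998). For instance, LotusFilter (Matsui, 2025) goes through the list and discards objects too close to one already kept. This guarantees separation, but gives no bound on the combined objective. A second line builds diversity into the index (Abbar et al., 2013; Anand et al., 2025; Chen et al., 2026) and bounds relevance and diversity separately.

Anonymous (2026), which we call the *source paper*, studies a single objective combining the two. Its main result (Theorem 3.3 there) is that TGS has ratio $4/3+\epsilon$, and it shows that beating $4/3$ is NP-hard. We know of no other proof of this ratio.

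**Our Contributions** We reprove this theorem for the same algorithm and the full range of parameters, without using any earlier result. There are two main simplifications.

First, we compare the scan with *prefixes* of the optimal solution. The source paper compares each step with the whole optimal solution. It must therefore track which optimal objects remain available and then assemble a matching backwards. For a prefix, the pigeonhole principle shows at once that the scan's $i$-th object comes no later than the optimum's $i$-th object.

Second, we keep the optimal diversity $m$ in both the error bound and the lower bound on the optimum. With Δ the diameter, these bounds are
$$\tfrac{\lambda}{2}(m+\epsilon\Delta)\qquad\text{and}\qquad\tfrac{1-\lambda}{2}(m+2\Delta),$$
so λ factors out of their quotient. The source paper eliminates $m$ from each bound separately. That causes both its case distinction and its loss for small λ.

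| Step | Source paper | This paper |
|---|---|---|
| Relevance of the scan | Feasible sets, a count of surviving optimal objects, and a reverse matching | Pigeonhole on a prefix |
| Relevance of the optimum | Sum over all $\binom K2$ pairs | One pair |
| Final ratio | Cases $\lambda\le 1/3$ and $\lambda\ge1/3$ | No cases |
| MTGS finds K objects | A second packing argument | The same lemma as for TGS |

The combinatorial ingredients are classical, and Appendix A credits them.

## 2 Problem Formulation

Let $(X,d)$ be a metric space, $D\subseteq X$ a set of $n$ objects, and $q\in X$ a query. Let $2\le K\le n$ and $\lambda\in[0,1/2]$. Write $\delta_{\min}>0$ and $\Delta$ for the smallest and largest distances between distinct objects of $D$. For a $K$-element set $S\subseteq D$, put
$$\operatorname{dist}(q,S)=\frac1K\sum_{x\in S}d(q,x),\qquad \operatorname{div}(S)=\min_{x\ne y\in S}d(x,y),$$
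$$f_\lambda(q,S)=(1-\lambda)\operatorname{dist}(q,S)-\lambda\operatorname{div}(S)+\Delta. \tag{1}$$

**Definition 1 (DKNNS; Anonymous, 2026).** Given $D,q,K,\lambda$, find a $K$-element set $S\subseteq D$ minimizing $f_\lambda(q,S)$.

Throughout, $S^*$ is a fixed minimizer, $\mathrm{OPT}=f_\lambda(q,S^*)$, and $m=\operatorname{div}(S^*)$, so $\delta_{\min}\le m\le\Delta$. An algorithm is *$c$-approximate* if its output always has value at most $c\cdot\mathrm{OPT}$. Our analysis of TGS uses the triangle inequality only in the form
$$d(z,s)+d(z,s')\ge m\qquad\text{for all }z\in X\text{ and distinct }s,s'\in S^*. \tag{2}$$

The following hardness bound serves as a benchmark and is not used in the analysis.

**Proposition 2.1.** *Fix a rational $\lambda\in(0,1/2]$. Unless* P = NP*, no polynomial-time algorithm for DKNNS is $c$-approximate with $c<1+\frac{\lambda}{3(1-\lambda)}$.*

The case $\lambda=1/2$ is Theorem 2.3 of the source paper. The proof in Appendix B.1 is their reduction with λ left free.

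## 3 Linear Scan-based Algorithm for DKNNS

**Threshold-Greedy Scan** For $\theta>0$, a *θ-scan* examines the objects of $D$ in a given order. It accepts an object when its distance to every previously accepted object is at least θ. It stops when it holds $K$ objects, in which case we call it *complete*, or when $D$ is exhausted.

For $0<\epsilon<1$, let $J=\lceil1/\epsilon\rceil$ and
$$\theta_j=\frac{\delta_{\min}}2+j\,\frac{\Delta-\delta_{\min}}{2J},\qquad j=0,\dots,J. \tag{3}$$

**Algorithm 1: TGS (Anonymous, 2026)**

1. Sort $D$ by non-decreasing distance to $q$, breaking ties arbitrarily.
2. For $j=0,\dots,J$, let $T_{\theta_j}$ be the set accepted by the $\theta_j$-scan in this order. Leave the loop at the first incomplete scan.
3. Among the sets from complete scans, return one minimizing $f_\lambda(q,\cdot)$ as $S_{\rm TGS}$.

When $\delta_{\min}=\Delta$, the source paper returns the first $K$ objects immediately. Every scan above then accepts exactly those objects, so the output is the same.

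**Theoretical Analysis** We first show that a scan with a small enough threshold never falls behind $S^*$.

**Lemma 3.1.** *Let $0<\theta\le m/2$. Order $D$ arbitrarily, and let $s_1,\dots,s_K$ list $S^*$ in that order. Then the θ-scan is complete, and for each $i$ its $i$-th accepted object comes no later than $s_i$.*

In the sorted order, such a scan thus loses nothing in relevance and at most $m-\theta$ in diversity. Comparing this loss with OPT gives the main theorem.

**Theorem 3.2.** *For every DKNNS instance and every $0<\epsilon<1$,*
$$f_\lambda(q,S_{\rm TGS})\le\Big(1+\frac{\lambda(1+\epsilon)}{3(1-\lambda)}\Big)\mathrm{OPT}\le\Big(\frac43+\frac\epsilon3\Big)\mathrm{OPT}.$$
*In particular, TGS is $(4/3+\epsilon)$-approximate.*

For $\lambda\ge1/3$, the first bound equals the one in Eq. 22 of the source paper. For $0<\lambda<1/3$, it is strictly below their bound $1+\lambda(1+\epsilon)/2$. As $\epsilon\to0$, it meets Proposition 2.1. The proofs are in Appendices B.2 and B.3.

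## 4 Graph-Based Algorithm for DKNNS

**Graph Index for NNS** Let $\alpha>1$. A directed graph on $D$ is *α-shortcut-reachable* (Indyk & Xu, 2023) if, for all distinct $x,z\in D$, some out-neighbor $y$ of $x$ satisfies $\alpha\,d(y,z)\le d(x,z)$. The choice $y=z$ is allowed.

**Multi-Threshold Graph Search** MTGS (Anonymous, 2026) keeps a heap keyed by distance to $q$, which initially holds one entry vertex. It repeatedly extracts the minimum, offers it to the scan of every threshold in Eq. 3, and inserts the out-neighbors it has not seen before. When the heap is empty, it returns the best set from a complete scan as $S_{\rm MTGS}$.

**Theoretical Analysis** Lemma 3.1 holds for any order, including the order of extraction. This recovers Theorem 4.1 of the source paper. As there, the number of extractions is not capped.

**Theorem 4.1.** *On an α-shortcut-reachable graph, MTGS is $(2+\epsilon)$-approximate for all $\lambda\in[0,1/2]$ and $0<\epsilon<1$.*

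The proof is in Appendix B.4.

## 5 Conclusion

The guarantee for TGS comes from applying Eq. 2 twice. At an accepted object, it keeps the scan ahead of the optimum. At the query, it bounds the optimum from below. Dividing the two resulting estimates gives the ratio $4/3+\epsilon$ and, up to ε, the best polynomial-time ratio for each λ unless P = NP.

## A Extended Related Work

### A.1 Diversity-Aware Similarity Search

The problem and both algorithms are from the source paper. So are the choice of a threshold just below $m/2$, the inequality $\operatorname{dist}(q,S^*)\ge m/2$, and the plan of dividing an additive error by a lower bound on OPT. Its matching lemma also allows β-approximate greedy choices. Its theorems use only $\beta=1$, and we do not reprove that extension.

Anand et al. (2025, Proposition 3.2 and Lemma A.9) find an optimal object that is compatible with $K-1$ chosen ones. Their counting argument for colors is a close relative of Lemma 3.1.

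### A.2 Diversity Maximization

An open ball of radius $m/2$ contains at most one optimal object. This fact underlies the classical factor-2 analysis of max-min dispersion (Ravi et al., 1994), and the source paper uses it too.

Fahrbach et al. (2025) combine greedy selection with a sequence of thresholds to maximize utility plus diversity, and obtain a ratio of essentially $2/3$ for linear utilities. Their objective differs from Eq. 1, but their greedy step is the closest precedent for TGS. As we recall it, their analysis of that step builds an injection from the optimum into the greedy set, treating covered and uncovered objects separately.

Comparing two solutions rank by rank, as we do, is the "greedy stays ahead" method (Kleinberg & Tardos, 2006, Section 4.1). It is also familiar from the greedy algorithm for matroids (Gale, 1968).

## B Missing Proofs

### B.1 Proof of Proposition 2.1

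*Proof.* It is NP-hard to decide whether a graph $G=(V,E)$ has a clique of size $K$ (Karp, 1972). We may assume $E\neq\emptyset$ and $2\le K\le|V|$. Let $D=V$ and add a new point $q$. Give adjacent vertices distance 2, and give all other pairs of distinct points distance 1. This is a metric with $\Delta=2$.

A $K$-element set has value $3(1-\lambda)$ if it is a clique, and $3(1-\lambda)+\lambda$ otherwise. An algorithm with ratio below $1+\frac{\lambda}{3(1-\lambda)}$ therefore returns a clique whenever one exists. □

### B.2 Proof of Lemma 3.1

*Proof.* If the claim fails, then for some $i$ the scan examines $s_i$ and still holds fewer than $i$ objects afterwards. Each of $s_1,\dots,s_i$ is at distance less than θ from a held object: itself if it was accepted, and otherwise an object that caused its rejection. By the pigeonhole principle, two of them share a held object $z$. Their distances to $z$ sum to less than $2\theta\le m$, contradicting Eq. 2. □

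### B.3 Proof of Theorem 3.2

*Proof.* The thresholds run from $\delta_{\min}/2\le m/2$ to $\Delta/2\ge m/2$ in steps of at most $\epsilon\Delta/2$. So the largest threshold $\theta\le m/2$ satisfies $\theta\ge(m-\epsilon\Delta)/2$.

By Lemma 3.1, all scans with thresholds up to θ are complete, so TGS considers $T_\theta$. Since $D$ is sorted, the lemma also gives $\operatorname{dist}(q,T_\theta)\le\operatorname{dist}(q,S^*)$, term by term. Together with $\operatorname{div}(T_\theta)\ge\theta$, this yields
$$f_\lambda(q,S_{\rm TGS})-\mathrm{OPT}\le\lambda(m-\theta)\le\frac\lambda2(m+\epsilon\Delta). \tag{4}$$

The average $\operatorname{dist}(q,S^*)$ is at least the average of its two smallest terms, which is at least $m/2$ by Eq. 2 with $z=q$. Since $m\le\Delta$,
$$\mathrm{OPT}\ge(1-\lambda)\frac m2-\lambda\Delta+\Delta=\frac{1-\lambda}2(m+2\Delta)>0. \tag{5}$$

Dividing Eq. 4 by Eq. 5 gives
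$$\frac{f_\lambda(q,S_{\rm TGS})}{\mathrm{OPT}}-1\le\frac\lambda{1-\lambda}\cdot\frac{m+\epsilon\Delta}{m+2\Delta}\le\frac\lambda{1-\lambda}\cdot\frac{1+\epsilon}3\le\frac{1+\epsilon}3.$$
The middle step holds because $\frac{m+\epsilon\Delta}{m+2\Delta}$ increases with $m$ (as $\epsilon<2$) and $m\le\Delta$. The last step uses $\lambda\le1/2$. □

### B.4 Proof of Theorem 4.1

*Proof.* Suppose some $z\in D$ is never extracted, and let $x$ be an extracted vertex nearest to $z$. All out-neighbors of $x$ are extracted, and one of them is strictly nearer to $z$, a contradiction. Hence MTGS runs its scans on an ordering of all of $D$.

Take θ as in Appendix B.3. The θ-scan is complete by Lemma 3.1. The distances from $q$ to any two objects of $D$ differ by at most Δ, so this scan loses at most Δ in relevance. It loses at most $m-\theta\le(m+\epsilon\Delta)/2$ in diversity. Using $\lambda\le1-\lambda$ and then Eq. 5,
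$$f_\lambda(q,S_{\rm MTGS})-\mathrm{OPT}\le(1-\lambda)\Delta+\frac\lambda2(m+\epsilon\Delta)\le\frac{1-\lambda}2(m+2\Delta+\epsilon\Delta)\le(1+\epsilon)\,\mathrm{OPT}.\qquad\square$$
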